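# Succinct Trade-off Curves for Any Number of Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

General methods for approximating the Pareto curve of a problem with $d$ objectives call a decision routine, the GAP routine, on a grid of size exponential in $d$. We show that this can be avoided when the curve has a succinct approximation. Suppose that the smallest $\epsilon$-Pareto set has $k$ points, where $k$ is a constant and $d$ is arbitrary. For any $\epsilon'>(1+\epsilon)^2-1$ we compute an $\epsilon'$-Pareto set with at most $k$ points. For any $\epsilon'>\epsilon$ we compute one with $O(d^{k-1})$ points. Both algorithms make $O(d^k)$ calls, up to a factor polylogarithmic in the bit length and the precision.

These results are essentially optimal for algorithms that use the routine as a black box. If $k$ is not known in advance, $\Omega(d^k)$ calls are necessary. If $\epsilon'<(1+\epsilon)^2-1$, an algorithm that makes polynomially many calls may need $\Omega((d/\log d)^{k-1})$ points. For multiobjective linear programming and fixed $k$, we find in polynomial time $k$ solutions whose ratio is at most the square of the optimum, up to any factor greater than 1. The exponent 2 is best possible unless P=NP.

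For unbounded $k$, we give an algorithm whose number of calls, on every instance, is quasi-polynomial in the input size and in the number made by the best deterministic black-box algorithm. It raises $1+\epsilon$ to a constant power, and its output is within a polylogarithmic factor of the minimum size. Both a loss in accuracy and a superpolynomial overhead are unavoidable.

## 1 Introduction

A design is often judged by a long list of criteria. A routing plan has one congestion figure for each link of the network. A production plan has one cost for each demand scenario, and a public project has one benefit for each group that it serves. In such examples the number of criteria grows with the instance. The number of alternatives that a decision maker is prepared to study remains small.

The standard way to summarize the alternatives is an *$\epsilon$-Pareto set*: a set of solutions such that every solution is matched by one of them, up to a factor $1+\epsilon$, in all objectives at once. Papadimitriou and Yannakakis [PY] proved that, for a fixed number $d$ of objectives, such sets can be computed efficiently exactly when there is an efficient *GAP routine*. This routine decides approximately whether a given vector of bounds can be met. Their construction makes about $(m/\epsilon)^d$ calls to it, where $m$ is the bit length of the objective values.

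Vassilvitskii and Yannakakis [VY] asked for algorithms whose output size and running time are governed by the size $k$ of the smallest $\epsilon$-Pareto set. They gave such algorithms for two and three objectives. For three objectives they obtained $4k$ points, with any accuracy $\epsilon'>(1+\epsilon)^2-1$. For general $d$, their algorithms begin by querying the whole grid. The same is true of the algorithm of Diakonikolas and Yannakakis [DY], which returns $O(dk\log k)$ points for any $\epsilon'>\epsilon$. Other work treats a fixed number of objectives or explicitly listed solutions [KP, BJV, HB+, BH+]. To our knowledge, the only general case in which the exponential dependence on $d$ has been removed is $k=1$: the best single solution, the *knee*, can be approximated with a number of calls linear in $d$ [VY, Theorem 13].

Suppose then that a problem has hundreds of objectives, and that two or three of its solutions represent all the others well. Can such solutions be found without searching the grid? How much accuracy has to be given up? We answer these questions for every fixed $k$. We also allow routines that are accurate only within some factor $\alpha\ge1$, a direction proposed in [VY]. Write $\rho=1+\epsilon$. The guarantees below hold up to a further factor $1+\theta$, for any $\theta>0$.

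Section 2 sets up the model. In Section 3 we treat fixed $k$. With $O((d\log(m/\theta))^k)$ calls we compute $O(d^{k-1})$ solutions with ratio $\alpha^2\rho$, and from these we select $k$ solutions with ratio $\alpha^3\rho^2$. For $k\ge2$, the value $\alpha^3\rho^2$ is an exact threshold for black-box algorithms. Below it, a bounded number of solutions requires $2^{\Omega(d)}$ calls, and polynomially many calls yield no fewer than $\Omega((d/\log d)^{k-1})$ solutions. The exponent $k$ in the number of calls is optimal as well. The same ratio is achieved for the dual problem, in which $k$ is given and the ratio is to be minimized.

In Section 4 we let $k$ be arbitrary. The worst case is then exponential, so we compare with the best that can be done on the instance at hand. Let $N$ be the least number of GAP answers that prove some set to be an $\epsilon$-Pareto set. We achieve ratio $\alpha^2\rho^3$ with $(d\log(m/\theta))^{O(\log^2N)}$ calls. With the same calls we achieve ratio $\alpha^4\rho^7$ using only $O(k\log d\log^2N)$ solutions. We prove that a ratio below $\rho^2$ can require exponentially many calls, and that no constant ratio can be achieved with a number of calls polynomial in $N$ and $d$.

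The closest techniques come from the study of Boolean functions. In the exact case $\rho=\alpha=1$, our task resembles learning a monotone function from membership queries [An]. That can be done in time quasi-polynomial in the number of minimal true points and maximal false points [BI, FK, GK]. Those algorithms list every minimal point. In our setting there may be exponentially many of them even when $k=2$, and finding one need not reveal any member of the optimal set. We do use a recursion on a depth budget in the style of Ehrenfeucht and Haussler [EH], and in Section 4 we adapt the short-term argument of [EH, FK]. Our black-box lower bounds hide a random structure behind an oracle, a method familiar from submodular optimization (see e.g. [SF]).

## 2 Preliminaries

An instance has a nonempty set of solutions and $d\ge2$ objectives, with values in $(2^{-m},2^m]$. All objectives are minimized; a maximization objective is replaced by its reciprocal. We identify a solution with its vector of values, and write $[d]=\{1,\dots,d\}$. Inequalities between vectors hold coordinatewise, and adding a scalar to a vector adds it to every coordinate.

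A vector $u$ *dominates* $v$ if $u\le v$, and it *$\rho$-covers* $v$ if $u\le\rho v$. A *$\rho$-cover* is a set of solutions such that every solution is $\rho$-covered by one of them. Thus an $\epsilon$-Pareto set is a $(1+\epsilon)$-cover. The *ratio* of a finite set of solutions is the least $\rho$ for which it is a $\rho$-cover. We write $\mathrm{OPT}_\rho$ for the minimum size of a $\rho$-cover, and $\rho_k^*$ for the infimum of the ratios of sets of at most $k$ solutions.

For $\alpha\ge1$, an *$\alpha$-GAP routine* takes a vector $b$ and returns either a solution $p\le b$ or NO. It may return NO only if no solution satisfies $\alpha p\le b$. The routine of [PY, VY] with tolerance $\delta$ is the case $\alpha=1+\delta$. A routine with $\alpha=1$ is called *exact*, and it is valid for every tolerance. We do not assume that the routine is monotone.

As in [VY], an algorithm is *generic* if it has access to the instance only through the routine. It knows $d$, $m$ and $\alpha$, and it sees the values of the solutions returned. It can output only solutions that were returned, and it must work with every valid routine. We measure its cost by the number of calls. The remaining work of our algorithms is polynomial in this number, the input size and $1/\theta$. All numerical parameters are rational.

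It is convenient to describe the algorithms on a logarithmic scale. Fix $0<\theta\le1$ and let $\gamma=1+\theta/24$. The *level* of a solution $p$ is the integer vector $\bar p$ with $\bar p_i=\lceil\log_\gamma p_i\rceil$. All levels lie in $\{-M,\dots,M\}^d$, where $M=\lceil\log_\gamma 2^m\rceil=O(m/\theta)$. Put
$$\Lambda=\lceil\log_2(2M+1)\rceil,\qquad a=\lceil\log_\gamma\alpha\rceil,\qquad r=\lceil\log_\gamma\rho\rceil .$$
For $z\in\mathbb Z^d$, let PROBE$(z)$ be the call to the routine with $b_i=\alpha\gamma^{z_i}$. It has two properties:

- If PROBE$(z)$ returns $p$, then $\bar p\le z+a$.
- If PROBE$(z)$ returns NO, then no solution has $\bar p\le z$.

We say that $q$ covers $p$ *within $t$* if $\bar q\le\bar p+t$. A $\rho$-cover covers every solution within $r$. Conversely, covering within $t$ implies $\gamma^{t+1}$-covering. Since $\gamma^{12}\le1+\theta$, for nonnegative integers $x,y$ with $x+y\le11$,
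$$\text{covering within } xr+ya \text{ implies } \alpha^y\rho^x(1+\theta)\text{-covering.}\tag{1}$$

We will often apply binary search to a test that need not be monotone. Starting from one integer where the test succeeds and one where it fails, the search ends with two *adjacent* integers, one of each kind. This is all that we will need.

## 3 A Fixed Number of Solutions

Section 3.1 contains the lower bounds. Section 3.2 gives an algorithm that computes a cover of polynomial size, and Section 3.3 reduces this cover to $k$ solutions. Section 3.4 discusses concrete problems. Constants hidden in asymptotic notation in this section may depend on $k$.

### 3.1 Lower Bounds

Our first construction hides the optimal solutions behind decoys. The decoys can answer every query that makes serious demands on only a few objectives.

**Theorem 1.** *Let $k\ge2$ and $\alpha,\rho\ge1$. Consider a randomized generic algorithm that makes at most $Q$ calls to an $\alpha$-GAP routine. Suppose that on every instance with $d$ objectives and $\mathrm{OPT}_\rho\le k$ it outputs, with probability at least $1/2$, at most $K$ solutions whose ratio is less than $\alpha^3\rho^2$. Then*
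$$K\ge\tfrac14\,(d/s)^{k-1},\qquad\text{where } s=\lceil k\ln(4kQ)\rceil .$$

*Proof.* We may assume $s\le d$. Partition $[d]$ into $B_1,\dots,B_k$ by placing each objective independently in a uniformly random part. Independently choose a uniformly random set $T^*$ of $k-1$ objectives. The instance has the following solutions.

- For all $T\subseteq S\subseteq[d]$ with $|T|\le k-1$ and $|S|\le s$, there is a *decoy* $y_{T,S}$. It has value $\alpha$ on $T$, value $\alpha^2\rho$ on $S\setminus T$, and value $\alpha^3\rho^2$ elsewhere.
- For $j=1,\dots,k$, there is a solution $c_j$ with value $\alpha^2\rho^2$ on $B_j$, value $\rho$ on $T^*\setminus B_j$, and value $\alpha\rho$ elsewhere. The vector $\alpha c_j$ is also a solution.
- There is a solution $x^*$ with value 1 on $T^*$ and $\alpha^3\rho^2$ elsewhere.

Every set of at most $k-1$ objectives misses one of the parts. If $T$ misses $B_j$, then $c_j\le\rho\,y_{T,S}$. If $T^*$ misses $B_j$, then $c_j\le\rho x^*$. Hence $\{c_1,\dots,c_k\}$ is a $\rho$-cover.

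On query $b$, the routine returns a decoy that dominates $b$ if there is one, chosen by a fixed rule. Failing that, it returns some $\alpha c_j\le b$ if there is one, and otherwise it returns NO. This is a valid $\alpha$-GAP routine, because for every solution $p$ the vector $\alpha p$ is dominated by a decoy or by some $\alpha c_j$.

Let $Z(b)=\{i:b_i<\alpha^3\rho^2\}$, and suppose $\alpha c_j\le b$. Then $Z=Z(b)$ misses $B_j$. If also $|Z|\le s$, then the decoy $y_{T^*\cap Z,Z}$ dominates $b$. So the routine returns a solution other than a decoy only if $|Z(b)|>s$ and $Z(b)$ misses a part. For a fixed $b$, this has probability at most $ke^{-s/k}\le1/(4Q)$.

Fix the coins of the algorithm, and run it for at most $Q$ calls against the routine that knows only the decoys. This *ideal run* does not depend on the partition or on $T^*$. By a union bound over its queries, the real run differs from it with probability at most $1/4$.

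A decoy $y_{T,S}$ covers $x^*$ with ratio less than $\alpha^3\rho^2$ only if $T^*\subseteq S$. For each decoy output by the ideal run, this has probability at most $(s/d)^{k-1}$. The success probability is therefore at most $1/4+K(s/d)^{k-1}$. □

In particular, if $K$ is bounded then $Q=2^{\Omega(d)}$. If $Q$ is polynomial in $d$, then $K=\Omega((d/\log d)^{k-1})$.

The next bound holds for every ratio. It uses the standard example of a monotone function with few minimal true points and many maximal false points.

**Theorem 2.** *Let $\sigma\ge1$ and $d\ge k\ge1$. Suppose that a generic algorithm with an exact routine outputs a $\sigma$-cover with probability at least $1/2$ on every instance with at most $k+1$ solutions. Then on some instance with $k$ solutions it makes at least $\frac12\lfloor d/k\rfloor^k$ calls in expectation.*

*Proof.* Take disjoint sets $B_1,\dots,B_k$ of $\lfloor d/k\rfloor$ objectives each. Let $c_j$ have value $2\sigma$ on $B_j$ and 1 elsewhere, and let $I=\{c_1,\dots,c_k\}$. For each set $T$ consisting of one element from every $B_j$, let $x_T$ have value 1 on $T$ and $2\sigma$ elsewhere. No $c_j$ $\sigma$-covers $x_T$, so on the instance $I\cup\{x_T\}$ the algorithm has to find $x_T$.

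Let the routine return some $c_j$ whenever it can. It then returns $x_T$ on query $b$ only if $\{i:b_i<2\sigma\}=T$. Hence, for each of the $\lfloor d/k\rfloor^k$ sets $T$, the run on $I$ makes such a query with probability at least $1/2$. □

Thus an algorithm that is not told $k$ needs $\Omega(d^k)$ calls. When $k$ is given, the theorem yields $\Omega(d^{k-1})$.

The exponent 2 is also a barrier for a concrete problem, with no restriction to generic algorithms.

**Theorem 3.** *For all constants $\rho\ge12$ and $K\ge2$, the following problem is NP-hard: given a multiobjective linear program with $\mathrm{OPT}_\rho\le2$, find a $(\rho^2/12)$-cover with at most $K$ solutions.*

*Proof.* Dinur, Regev and Smyth [DRS] proved that, for every constant $K\ge2$, it is NP-hard to color a 2-colorable 3-uniform hypergraph with $K$ colors. Given such a hypergraph, let $B=\rho/2$. For each vertex $v$ introduce variables $x_v,y_v\in[0,1]$. Impose the constraint $\sum_v y_v\le1$, and for every edge $\{u,v,w\}$ the constraint $x_u+x_v+x_w\ge1$. There is one objective per vertex:
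$$f_v=1+B(1-y_v)+B^2x_v .$$

Each class of a proper 2-coloring gives a feasible solution: set $y=0$, and set $x$ to 0 on the class and 1 off it. Its values are $1+B\le2B$ on the class and $1+B+B^2\le2B(1+B/2)$ off it. In any feasible solution, all values are at least 1. Moreover, all but at most one are at least $1+B/2$, since at most one $y_v$ exceeds $1/2$. That solution is therefore $\rho$-covered by the solution of the class containing the exceptional vertex, or by either one if there is no such vertex. So $\mathrm{OPT}_\rho\le2$.

For every $v$, some feasible solution has $f_v=1$. A cover with ratio $\rho^2/12=B^2/3$ must therefore have a member with $x_v<1/3$. Color $v$ with that member. The edge constraints ensure that no edge is monochromatic. □

### 3.2 The Peeling Algorithm

The algorithm rests on the following idea. Suppose that we can already cover any region to which fewer than $h$ optimal solutions are relevant, and that we face a region with $h$ of them. In each objective we peel off the largest initial slab that we can cover. A slightly thicker slab defeats us, so all $h$ optimal solutions must be relevant to it. Each of them is then good in that objective. As this holds for every objective, any one of them covers what is left, and a single call finds a solution that does so.

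For $u\in\mathbb Z^d$, the *region* of $u$ is the set of solutions with $\bar p\le u$. Let $u[i\leftarrow x]$ be $u$ with its $i$th coordinate replaced by $x$. We define a *tree for $u$* recursively.

- The empty tree is a tree for $u$ if the region of $u$ is empty.
- A nonempty tree for $u$ has a root labeled with an integer vector $t\le u$ and a solution $q$ such that $\bar q\le t+r+2a$. The root has $d$ subtrees, and the $i$th is a tree for $u[i\leftarrow t_i-1]$.

The *height* of a tree is the number of nodes on a longest path from the root.

**Lemma 4.** *The solutions in a tree for $u$ cover the region of $u$ within $r+2a$.*

*Proof.* Let $p$ be in the region, so that the tree is nonempty. If $\bar p\ge t$, then the solution at the root covers $p$. Otherwise $\bar p_i\le t_i-1$ for some $i$, and we apply induction to the $i$th subtree. □

The following procedure either fails or returns a tree for $u$ of height at most $h$.

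**PEEL$(u,h)$:**

1. If PROBE$(u)$ = NO, return the empty tree. Otherwise, if $h=0$, fail.
2. If PEEL$(u,h-1)$ succeeds, return its tree.
3. For each $i\in[d]$, use binary search to find $t_i\in\{-M,\dots,u_i\}$ such that PEEL$(u[i\leftarrow t_i-1],h-1)$ succeeded and PEEL$(u[i\leftarrow t_i],h-1)$ failed.
4. If PROBE$(t+r+a)$ = NO, fail. Otherwise let $q$ be the solution returned. Return the tree with root $(t,q)$ whose $i$th subtree is the tree found for $u[i\leftarrow t_i-1]$.

The search in Step 3 starts from the values $-M-1$ and $u_i$. The first counts as a success with the empty tree, since no solution has so low a level. The second is the failure observed in Step 2.

Suppose that solutions $c_1,\dots,c_k$ cover every solution within $r$. Define the set of indices *relevant* to $u$ by
$$A(u)=\{j:\bar c_j\le u+r+a\}.$$

**Lemma 5.** *If $|A(u)|\le h$, then PEEL$(u,h)$ succeeds.*

*Proof.* We use induction on $h$. If Step 1 receives NO, we are done. Otherwise it receives a solution $p$ with $\bar p\le u+a$. Some $c_j$ covers $p$ within $r$, so $j\in A(u)$. In particular $h\ge1$.

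Suppose that Step 3 is reached, and fix $i$. The call PEEL$(u[i\leftarrow t_i],h-1)$ failed, so by induction $|A(u[i\leftarrow t_i])|\ge h$. This set is contained in $A(u)$, which has at most $h$ elements. The two sets are therefore equal, and hence $(\bar c_j)_i\le t_i+r+a$. This holds for every $i$, so the probe in Step 4 cannot return NO. □

We run PEEL with $u=(M,\dots,M)$ and $h=1,2,\dots$ until it succeeds. By Lemma 5, this happens for some $h\le\mathrm{OPT}_\rho$. The number $T(h)$ of calls satisfies $T(0)=1$ and
$$T(h)\le2+(d\Lambda+1)T(h-1),$$
so $T(h)\le(d\Lambda+3)^h$. Together with Lemma 4 and (1), this proves the following theorem.

**Theorem 6.** *Given $\rho\ge1$, $0<\theta\le1$ and an $\alpha$-GAP routine, a deterministic generic algorithm computes an $\alpha^2\rho(1+\theta)$-cover with at most $1+d+\dots+d^{k-1}$ solutions, where $k=\mathrm{OPT}_\rho$. It makes at most $2(d\Lambda+3)^k$ calls, where $\Lambda=O(\log(m/\theta))$, and it does not need to know $k$.*

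For $k=1$ this is essentially the knee algorithm of [VY].

### 3.3 Selecting $k$ Solutions

Every optimal solution is covered by some node of the tree, so some $k$ nodes form a good cover. There are about $d^{k(k-1)}$ ways to choose $k$ nodes, but we can avoid trying them all. We keep one pointer into the tree for each optimal solution. If the current nodes miss some solution $p$, we guess which optimal solution covers $p$. The objective in which $p$ is missed then tells us into which subtree that pointer should move.

Write $t(v)$ and $q(v)$ for the labels of a node $v$. The following procedure is applied to a tree for $(M,\dots,M)$ of height at most $k$, with all $k$ pointers initially at the root.

**SELECT$(v_1,\dots,v_k)$:**

1. For each $(i_1,\dots,i_k)\in[d]^k$, call PROBE$(z)$, where $z$ is the largest vector with $z\le M$ and $z_{i_j}\le t_{i_j}(v_j)-r-a-1$ for all $j$.
2. If all the answers are NO, output $\{q(v_1),\dots,q(v_k)\}$ and stop the entire search.
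3. Otherwise fix one tuple $(i_1,\dots,i_k)$ for which a solution was returned. For each $j$ such that the $i_j$th subtree of $v_j$ is nonempty, call SELECT with $v_j$ replaced by the root of that subtree.

**Lemma 7.** *SELECT makes at most $k^{k^2}d^k$ calls. Any set that it outputs covers every solution within $2r+3a$. If some $k$ solutions cover every solution within $r$, then it does output a set.*

*Proof.* Along a branch of the search, each pointer moves at most $k-1$ times. The search thus has depth at most $k(k-1)$ and branching at most $k$. It has at most $k^{k^2}$ invocations, and each makes $d^k$ calls.

Suppose that all answers in Step 1 are NO, and let $p$ be a solution. If for every $j$ there were an index $i_j$ with $\bar p_{i_j}<t_{i_j}(v_j)-r-a$, the probe for this tuple could not have returned NO. So $t(v_j)\le\bar p+r+a$ for some $j$. The level of $q(v_j)$ is at most $t(v_j)+r+2a\le\bar p+2r+3a$.

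Finally, let $c_1,\dots,c_k$ cover every solution within $r$. Call an invocation *correct* if, for every $j$, the solution $c_j$ lies in the region of the subtree rooted at $v_j$. The first invocation is correct. Suppose that a correct invocation reaches Step 3, and let $p$ be the solution returned for the chosen tuple. Choose $j$ with $\bar c_j\le\bar p+r$. Then
$$(\bar c_j)_{i_j}\le z_{i_j}+a+r\le t_{i_j}(v_j)-1 .$$
So $c_j$ lies in the region of the $i_j$th subtree of $v_j$. That subtree is therefore nonempty, and the corresponding recursive invocation is correct. The depth is bounded, so unless the search stops earlier, some correct invocation stops in Step 2. □

**Theorem 8.** *Let $0<\theta\le1$, and suppose that an $\alpha$-GAP routine is available. For any number $d$ of objectives there are deterministic generic algorithms with the following guarantees.*

*a. Given $\rho\ge1$, the first computes an $\alpha^3\rho^2(1+\theta)$-cover with at most $k=\mathrm{OPT}_\rho$ solutions. It does not need to know $k$, and it makes at most $2(d\Lambda+3)^k+2k^{k^2}d^k$ calls. For fixed $k$ this is $O((d\log(m/\theta))^k)$.*

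*b. Given $k$, the second computes at most $k$ solutions with ratio at most $\alpha^3(\rho_k^*)^2(1+\theta)$. It makes at most $O(\Lambda)$ times as many calls.*

*Proof.* For a pair $(k,r)$, run PEEL$((M,\dots,M),k)$ and, if it succeeds, run SELECT. Call the pair successful if a set is output. By Lemmas 5 and 7, the pair is successful whenever some $k$ solutions cover everything within $r$. Every successful pair yields at most $k$ solutions that cover everything within $2r+3a$.

For part a, fix $r=\lceil\log_\gamma\rho\rceil$, try $k=1,2,\dots$ until the pair is successful, and apply (1).

For part b, let $r^*\ge0$ be the least integer such that some $k$ solutions cover everything within $r^*$. Then $r^*\le2M$ and $\gamma^{r^*}\le\gamma\rho_k^*$. Use binary search on $r$ between $-1$, counted as a failure, and $2M$. It finds a successful $r$ such that $r-1$ failed, so $r\le r^*$. The ratio of the output is at most $\gamma^{2r^*+3a+1}\le\alpha^3(\rho_k^*)^2\gamma^6$. □

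### 3.4 Applications

If a GAP routine is available for every tolerance, we can take $\alpha=1+\theta$ with $\theta$ small. Theorem 6 then gives an $\epsilon'$-Pareto set for any $\epsilon'>\epsilon$. For any $\epsilon'>(1+\epsilon)^2-1$, Theorem 8 gives one that is no larger than the smallest $\epsilon$-Pareto set. The same condition on $\epsilon'$ occurs in the three-objective algorithm of [VY]. A constant factor for three objectives can be obtained without it [DY], but Theorem 1 shows that with many objectives the threshold is inherent.

To obtain polynomial running time, the routine itself must be efficient when $d$ is part of the input.

**Corollary 9.** *For every fixed $k$ and $\theta>0$, and any number of objectives, the following can be computed in polynomial time.*

*a. For affine objectives that are positive on a polytope given by linear inequalities: at most $k$ solutions with ratio at most $(1+\theta)(\rho_k^*)^2$.*

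*b. For vertex covers of a graph with at least one edge, under positive weight functions: at most $k$ solutions with ratio at most $8(1+\theta)(\rho_k^*)^2$.*

*Proof.* In both cases $m$ is polynomially bounded. In part a, linear programming provides an exact routine. In part b, solve the usual linear relaxation with the budgets $b/2$. Return NO if it is infeasible, and otherwise return the vertices whose variables are at least $1/2$. This is a 2-GAP routine. Now apply Theorem 8b. □

By Theorem 3 with $\rho$ large, the exponent 2 in part a cannot be lowered unless P=NP, already for $k=2$.

## 4 An Arbitrary Number of Solutions

By Theorem 2, merely confirming that a given set is a cover can take exponentially many calls when $k$ and $d$ are both large. We therefore ask whether finding a cover is much harder than confirming one.

A *$\rho$-certificate* consists of a finite set $Y$ of solutions and a finite set $W$ of vectors in $(0,\infty]^d$ such that:

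(i) no solution dominates a member of $W$;

(ii) every positive vector is either $\rho$-covered by a member of $Y$ or dominates a member of $W$.

These conditions imply that $Y$ is a $\rho$-cover. The *size* of the certificate is $|Y|+|W|$. For $\rho>1$, a geometric grid of ratio $\rho$ always provides a certificate. The minimum size is essentially a lower bound on the cost of any deterministic algorithm on the given instance.

**Lemma 10.** *Suppose that a deterministic generic algorithm outputs a $\rho$-cover on every instance. If it makes $Q$ calls on some instance, then that instance has a $\rho$-certificate of size at most $Q+d$.*

*Proof.* Let $Y$ consist of the solutions returned. For each query $b$ answered NO, put $b/\alpha$ in $W$, replacing entries that are at least $2^m$ by $\infty$. For each $i$, also put in $W$ the vector with $2^{-m}$ in position $i$ and $\infty$ elsewhere. Condition (i) holds.

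Suppose that $v$ violates (ii). Its entries exceed $2^{-m}$, and it still violates (ii) after they are truncated at $2^m$. The violation is expressed by strict inequalities, so we may take $v$ rational. Add $v$ to the instance as a new solution. All the answers remain valid, so the algorithm can be made to produce the same output. This output does not $\rho$-cover $v$, a contradiction. □

Certificates are small when the objectives are strongly correlated. Suppose that $Y$ is a $\rho_0$-cover of size $k$, with $\rho_0<\rho$, and that each objective is nondecreasing along one of $\kappa$ linear orders of $Y$. Let $v$ be a vector not $\rho$-covered by $Y$. For each objective $i$, the members $c\in Y$ with $c_i>\rho v_i$ form a final segment of its order, and these segments exhaust $Y$. For each order, keep one objective $i$ with a longest nonempty segment, if there is one, and let $w_i$ be the minimum of $c_i/\rho$ over that segment. Set all other entries of $w$ to $\infty$. Then $v\le w$, and a solution that dominated $w$ would not be $\rho_0$-covered by $Y$. This gives a $\rho$-certificate of size at most $k+(kd+1)^\kappa$. Our algorithm will benefit from such structure without knowing the orders.

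### 4.1 Lower Bounds

**Theorem 11.** *Fix $\rho>1$ and $\sigma\ge1$. Consider any randomized generic algorithm that, given an exact routine, outputs a $\sigma$-cover with probability at least $1/2$. Each of the following holds for infinitely many $d$, with $m$ constant.*

*a. If $\sigma<\rho^2$, the algorithm needs $2^{\Omega(d^{1/4})}$ calls on some instance that has a $\rho$-certificate of size $O(d^2)$.*

*b. There is a constant $H$, depending only on $\rho$ and $\sigma$, such that for every positive integer $\lambda$ the algorithm needs more than $d^\lambda$ calls on some instance that has a $\rho$-certificate of size $O(d^H)$.*

*Proof.* a. Choose $\tau$ with $1<\tau<\rho$ and $\tau^2>\sigma$. Divide $d=n^2$ objectives into $n$ blocks of size $n$. A *partial transversal* has at most one element in each block, and a *transversal* has exactly one.

For each partial transversal $T$ and each $S\supseteq T$ with $|S|\le n^{3/2}$, there is a decoy $y_{T,S}$. It has value 1 on $T$, value $\tau$ on $S\setminus T$, and value $\tau^2$ elsewhere. Choose independent uniformly random transversals $B_1,\dots,B_d$. For each $j$, add a solution $c_j$ with value $\tau^2$ on $B_j$ and $\tau$ elsewhere.

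A fixed partial transversal misses $B_j$ with probability at least $(1-1/n)^n\ge1/4$. So with probability at least $1-(n+1)^n(3/4)^d=1-o(1)$, every partial transversal misses some $B_j$. In that case there is a certificate of size $O(d^2)$. Let $Y=\{c_1,\dots,c_d\}$. Let $W$ contain the vectors with $\tau/\rho$ in one position, and the vectors with $\tau^2/\rho$ in two positions of one block, all other entries being $\infty$. Condition (i) is immediate. If $v$ dominates no member of $W$, then all its entries exceed $\tau/\rho$, and $\{i:v_i\le\tau^2/\rho\}$ is a partial transversal. This set misses some $B_j$, so $c_j\le\rho v$.

Let the routine prefer decoys, as in Theorem 1. For a query $b$, let $Z=\{i:b_i<\tau^2\}$. If $c_j\le b$ and $|Z|\le n^{3/2}$, then $y_{\emptyset,Z}\le b$. So $c_j$ is returned only if $|Z|>n^{3/2}$ and $Z$ misses $B_j$. For fixed $b$ and $j$, this has probability at most $e^{-\sqrt n}$. Comparing with the ideal run, an algorithm that makes at most $e^{\sqrt n/2}$ calls sees only decoys, with probability $1-o(1)$.

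For a transversal $T'$, the decoy $y_{T,S}$ $\sigma$-covers $y_{T',T'}$ only if $T'\subseteq S$. By the arithmetic-geometric mean inequality, $S$ contains at most $n^{n/2}$ of the $n^n$ transversals. A $\sigma$-cover made of decoys thus needs at least $n^{n/2}$ of them, which is more than the algorithm has seen.

b. Choose $\tau>1$ with $\tau^2\le\rho$, and an integer $H\ge2$ with $\tau^H>\sigma$. Let $\mu=\lambda+2$, and let $K_0$ be a large integer. For $1\le t<H$ put
$$n_t=K_{t-1}^2,\qquad K_t=n_t^{\mu},\qquad g_t=(2\mu)^{H-t},$$
and let $d=K_{H-1}^2$. Then $n_t^{g_t}=d$ and $K_0=d^{\Omega(1)}$. Choose independent uniformly random sets $J_t\subseteq[d]$ with $|J_t|=n_t$.

A set $F\subseteq[d]$ is *$t$-large* if $|F|\ge d/K_t$. For $t\ge1$, it is *$t$-rich* if $|F\cap J_t|\ge g_t$. No set is 0-rich. For $0\le t<H$, let $p(t,F)$ have value $\tau^H$ on $F$ and $\tau^t$ elsewhere. This vector is a solution if both of the following hold:

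- $F$ is $t$-large or $t$-rich;
- $F$ is $u$-rich for all $u$ with $t<u<H$.

These conditions are preserved when $t$ or $F$ grows. The constant vector $\tau^H$ is a solution, as we see by taking $F=[d]$.

*The certificate.* Let $Y$ contain the constant vector $\tau^H$. For each $t\ge1$, let it also contain every $p(t,F)$ where $F$ is a union of one $g_u$-element subset of $J_u$ for each $u\ge t$. Then $|Y|\le d^H$.

Let $W$ contain the $d$ vectors with $1/\tau$ in one position and $\infty$ elsewhere. For each $u\ge1$, each $i\in[d]$ and each $X\subseteq J_u$ with $|X|=g_u-1$, let it also contain the vector with $\tau^{u-1}$ in position $i$, with $\tau^{H-1}$ on the rest of $J_u\setminus X$, and with $\infty$ elsewhere. Then $|W|\le Hd^2$. A solution $p(t,F)$ dominating a vector of the second kind would have $t<u$ and $F\cap J_u\subseteq X$, which is impossible. Hence (i) holds.

For (ii), let $v$ have $\min_i v_i>1/\tau$. Choose $t\ge0$ with $\tau^{t-1}<\min_i v_i\le\tau^t$, and let $F=\{i:v_i>\tau^{H-1}\}$. If $t\ge H-1$, the constant vector $\tau^2$-covers $v$. If $t<H-1$ and $F$ is $u$-rich for all $u>t$, then some $p(t+1,F')\in Y$ with $F'\subseteq F$ $\tau^2$-covers $v$. In the remaining case, $F$ is not $u$-rich for some $u>t$, and $v$ dominates a vector of the second kind.

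*The routine.* On query $b$, return NO if some $b_i<1$. Otherwise let $F=\{i:b_i\ge\tau^H\}$, and let $t<H$ be the largest integer with $\tau^t\le\min_i b_i$. Return $p(t,F)$ if it is a solution, and NO if it is not. By monotonicity this routine is exact. The ideal routine instead returns $p(t,F)$ precisely when $F$ is $t$-large.

If $F$ is not $t$-large, the probability that it is $t$-rich is zero for $t=0$, and at most $(n_t/K_t)^{g_t}=d^{1-\mu}$ for $t\ge1$. If $F$ is $t$-large and $u>t$, then $|F\cap J_u|$ has mean at least $n_u/K_{u-1}\ge K_0\ge2g_u$. By the Chernoff bound for sampling without replacement, $F$ fails to be $u$-rich with probability at most $e^{-K_0/8}$. So, with the coins fixed, a run of at most $d^\lambda$ calls agrees with the ideal run with probability $1-o(1)$.

The ideal run outputs at most $d^\lambda$ vectors $p(t,F)$, each with $|F|\ge\sqrt d$. A uniformly random subset of $[d]$ contains a given such $F$ with probability at most $2^{-\sqrt d}$. Hence there is a 0-large set $G$ that contains none of them, and we may fix $G$ independently of the sets $J_u$. With probability $1-o(1)$, the vector $p(0,G)$ is a solution. Every output vector has value $\tau^H>\sigma$ in some position outside $G$, where $p(0,G)$ has value 1. The algorithm therefore succeeds with probability $o(1)$. □

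### 4.2 Peeling from Both Sides

We now peel slabs from both ends of every objective. For integer vectors $l$ and $u$, the *box* $[l,u]$ is the set $\{z\in\mathbb Z^d:l\le z\le u\}$.

**SPLIT$(X,h)$, where $X=[l,u]$:**

1. If $X$ is empty or PROBE$(u)$ = NO, return $\emptyset$.
2. If PROBE$(l+3r+a)$ returns a solution $q$, return $\{q\}$. Otherwise, if $h=0$, fail.
3. If SPLIT$(X,h-1)$ succeeds, return its set.
4. For each $i\in[d]$, use two binary searches to find $l'_i,u'_i\in\{l_i,\dots,u_i\}$ such that SPLIT with parameter $h-1$
   - succeeded on $X\cap\{z_i\le l'_i-1\}$ and failed on $X\cap\{z_i\le l'_i\}$;
   - succeeded on $X\cap\{z_i\ge u'_i+1\}$ and failed on $X\cap\{z_i\ge u'_i\}$.
5. Run SPLIT$([l',u'],h-1)$. If it fails, fail. Otherwise return the union of its set and the sets of the $2d$ successful slabs in Step 4.

Each search in Step 4 starts from the empty slab and from $X$ itself. The $2d$ successful slabs and the *core* $[l',u']$ together contain $X$. By induction, a returned set covers within $3r+2a$ every solution whose level lies in $X$, and it has at most $(2d+1)^h$ members. The procedure makes at most $2(2d\Lambda+4)^h$ calls. It remains to show that a small value of $h$ suffices.

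Fix a $\rho$-certificate $(Y,W)$ of size $N$, and let $L=\log_2N$. Both $Y$ and $W$ are nonempty, so $L\ge1$. For $w\in W$, put $\hat w_i=\lfloor\log_\gamma w_i\rfloor$, with $\infty$ mapped to $\infty$. Conditions (i) and (ii) give:

(i′) for all $c\in Y$ and $w\in W$, there is an $i$ with $\bar c_i>\hat w_i$;

(ii′) every $z\in\mathbb Z^d$ satisfies $\bar c\le z+r$ for some $c\in Y$, or $z\le\hat w$ for some $w\in W$.

For a nonempty box $X=[l,u]$, define
$$Y(X)=\{c\in Y:\bar c\le u+r+a\},\qquad W(X)=\{w\in W:l+2r+a\le\hat w\},$$
and let $\Phi(X)=|Y(X)|\cdot|W(X)|$. Both sets can only shrink when we pass to a sub-box.

**Lemma 12.** *Let $X=[l,u]$ be a nonempty box with $\Phi(X)>0$. Then there is an objective $i$ for which one of the following holds.*

1. *At least $|Y(X)|/L$ members $c$ of $Y(X)$ have $\bar c_i>l_i+r+a$.*
2. *At least $|W(X)|/L$ members $w$ of $W(X)$ have $\hat w_i<u_i+2r+a$.*

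*Proof.* Choose a random corner $z$ of $X$ by setting each $z_i$ independently to $l_i$ or $u_i$ with equal probability. Apply (ii′) to $z+r+a$. Among the $N$ events "$z+r+a\le\hat w$" and "$\bar c\le z+2r+a$", at least one always occurs. So one of them has probability at least $1/N$.

Suppose first that this event is $z+r+a\le\hat w$. Then $l+r+a\le\hat w$, and the event has probability $2^{-|I|}$, where $I=\{i:u_i+r+a>\hat w_i\}$. Hence $|I|\le L$. For each $c\in Y(X)$, condition (i′) gives an index $i$ with
$$u_i+r+a\ \ge\ \bar c_i\ >\ \hat w_i\ \ge\ l_i+r+a .$$
This index lies in $I$. Some index thus serves at least $|Y(X)|/L$ members of $Y(X)$, which is the first alternative.

Suppose now that the event is $\bar c\le z+2r+a$. Then $\bar c\le u+2r+a$, and in the same way the set $I=\{i:l_i+2r+a<\bar c_i\}$ has at most $L$ elements. For each $w\in W(X)$, condition (i′) gives an index $i$ with
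$$l_i+2r+a\ \le\ \hat w_i\ <\ \bar c_i\ \le\ u_i+2r+a .$$
Again $i\in I$, and the second alternative follows. □

In the exact setting of [EH, FK], the true and false terms are exhaustive and mutually exclusive. Here (i′) and (ii′) hold at shifts that differ by $r$. The proof passes back and forth between them, and this is the source of the exponent 3.

**Lemma 13.** *Let $\beta=1-1/(2L)$. If $X$ is nonempty and $\Phi(X)<\beta^{-h}$, then SPLIT$(X,h)$ succeeds.*

*Proof.* If PROBE$(u)$ returns a solution, then the member of $Y$ that $\rho$-covers it belongs to $Y(X)$. So if $Y(X)=\emptyset$, Step 1 succeeds. If $W(X)=\emptyset$, then (ii′) gives some $\bar c\le l+3r+a$, and the procedure succeeds by Step 2. This settles the case $\Phi(X)=0$, and in particular the case $h=0$.

Now let $h\ge1$ and $\Phi(X)>0$. By induction, every box $X'$ on which a call with parameter $h-1$ fails is nonempty and satisfies
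$$\Phi(X')\ge\beta^{-(h-1)}>\beta\,\Phi(X).\tag{2}$$
Suppose that the call on the core $C=[l',u']$ fails. Since $\beta\ge1/2$, inequality (2) gives $|Y(C)|>|Y(X)|/2$ and $|W(C)|>|W(X)|/2$. Apply Lemma 12 to $C$.

In the first alternative, more than $|Y(X)|/(2L)$ members of $Y(X)$ have $\bar c_i>l'_i+r+a$. None of them belongs to $Y(X')$ for $X'=X\cap\{z_i\le l'_i\}$.

In the second alternative, more than $|W(X)|/(2L)$ members of $W(X)$ have $\hat w_i<u'_i+2r+a$. None of them belongs to $W(X')$ for $X'=X\cap\{z_i\ge u'_i\}$.

In both cases $\Phi(X')<\beta\,\Phi(X)$. But the call on $X'$ failed in Step 4, which contradicts (2). □

**Theorem 14.** *Let $\rho>1$ and $0<\theta\le1$ be given, together with an $\alpha$-GAP routine. Let $N$ be the minimum size of a $\rho$-certificate of the instance. A deterministic generic algorithm, which is not told $N$, makes $(d\log(m/\theta))^{O(\log^2N)}$ calls and computes*

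*a. an $\alpha^2\rho^3(1+\theta)$-cover, and*

*b. an $\alpha^4\rho^7(1+\theta)$-cover with $O(\mathrm{OPT}_\rho\cdot\log d\,\log^2N)$ solutions.*

*Proof.* Run SPLIT on the box $\{-M,\dots,M\}^d$ with $h=0,1,\dots$ until it succeeds. We have $\Phi<N^2$ and $\beta^{-h}\ge e^{h/(2L)}$. By Lemma 13, the run therefore succeeds for some $h\le\lceil3L^2\rceil$. The returned set $R$ covers every solution within $3r+2a$. By (1), this proves part a.

For each member of a minimum $\rho$-cover, choose a member of $R$ that covers it within $3r+2a$. The chosen solutions cover every solution, and in particular all of $R$, within $4r+2a$. As in [VY, DY], we now solve an explicit Set Cover problem on $R$. The greedy algorithm finds at most $(1+\ln|R|)\,\mathrm{OPT}_\rho$ members of $R$ that cover $R$ within $4r+2a$. They cover every solution within $7r+4a$. Since $\ln|R|\le h\ln(2d+1)$, part b follows from (1). □

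## 5 Conclusions

When a trade-off curve can be summarized by a fixed number $k$ of solutions, the number of GAP calls need only grow polynomially with the number of objectives. With an arbitrarily accurate routine, about $d^k$ calls give $O(d^{k-1})$ solutions with essentially the same accuracy, or $k$ solutions with the ratio squared. For generic algorithms, both exponents of $d$ are optimal, and the transition between the two sizes occurs exactly at the square. With a routine of accuracy $\alpha$, the transition is at $\alpha^3\rho^2$. For arbitrary $k$, finding a small cover is at most quasi-polynomially harder than confirming one, provided that the ratio may be raised to a constant power.

Several questions remain. Can the factor $k^{k^2}$ in Theorem 8 be reduced to $k^{O(k)}$? When $k$ is given, the optimal exponent of $d$ in the number of calls lies between $k-1$ and $k$; what is its value? The best exponent of $\rho$ in Theorem 14a lies between 2 and 3, and it would be interesting to determine it. Finally, the known routines with $\alpha$ close to 1 for problems such as shortest paths and spanning trees take time exponential in $d$. For these problems our bounds on calls do not yield polynomial running time, and it is natural to ask how much the existence of a small cover can help inside the routine itself.
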